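\documentclass[12pt,a4paper]{article}

\usepackage{amssymb}
\usepackage{amsmath, amsthm}
\usepackage{geometry}

\def\ZZ{\mathbb{Z}}
\def\QQ{\mathbb{Q}}
\def\FF{\mathbb{F}}
\def\KK{\mathbb{K}}

\numberwithin{equation}{section}

\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\val}{val}
\newcommand{\ncrank}{\mathop{\rm nc\mbox{-}rank}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\title{A simple cost-scaling algorithm for the degree of Dieudonn\'e determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hirai and Ikeda proved that the degree in $t$ of the Dieudonn\'e determinant of
\[
A[c] = \sum_{k=1}^m A_k x_k t^{c_k}
\]
is computable in time polynomial in $n$, $m$ and $\log C$.
Here the $A_k$ are $n \times n$ matrices over a field, the $x_k$ are noncommuting variables,
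and the $c_k$ are integers of absolute value at most $C$.
We give a short proof of this theorem.
Our algorithm stores only $m$ constant matrices and $2n$ integer potentials,
and it calls an algorithm for the noncommutative rank $O(n \log C)$ times.
The analysis consists of Gaussian elimination and one observation:
every scaling phase starts with an objective value within $n$ of the optimum.
It needs no Euclidean building, discrete convexity, sensitivity theorem or truncation of power series,
and it works with any certificate that the rank algorithm returns.
We also obtain short proofs of the known duality formulas and of strong polynomiality.
\end{abstract}

\noindent
Keywords: Edmonds' problem, noncommutative rank, Dieudonn\'e determinant, cost scaling, combinatorial relaxation.

\section{Introduction}

In {\em Edmonds' problem}~\cite{Edmonds67}, we are given $n \times n$ matrices $A_1,\ldots,A_m$
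over a field $\KK$, and we want the rank of the symbolic matrix
\begin{equation}\label{eqn:A}
A = \sum_{k=1}^m A_k x_k .
\end{equation}
Bipartite matching is the case where each $A_k$ has one nonzero entry,
and linear matroid intersection is the case where each $A_k$ has rank one.
In the noncommutative version of the problem~\cite{IQS17}, the variables $x_k$ do not commute,
and the rank is taken over the {\em free skew field} $\FF = \KK(\langle x_1,\ldots,x_m \rangle)$.
This rank is the {\em nc-rank} of $A$, written $\ncrank A$.

\begin{Thm}[\cite{GGOW20,IQS18}]\label{thm:ncrank}
There is a deterministic polynomial time algorithm for $\ncrank A$.
\end{Thm}

Weights enter through a further variable $t$, which commutes with all $x_k$.
For a cost vector $c \in \ZZ^m$, put
\begin{equation}\label{eqn:Ac}
A[c] := \sum_{k=1}^m A_k x_k t^{c_k}.
\end{equation}
Hirai~\cite{Hirai19} proposed the degree in $t$ of the {\em Dieudonn\'e determinant} $\Det$
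as the weighted counterpart of nc-rank.
In the two examples above, $\deg \Det A[c]$ is the maximum cost of a perfect matching
and of a common base, respectively.
The algorithms of Hirai~\cite{Hirai19} and Oki~\cite{Oki23} compute it in pseudo-polynomial time.
The subject of this paper is the following theorem of Hirai and Ikeda.

\begin{Thm}[\cite{HiraiIkeda22}]\label{thm:main}
Let $\KK$ be any field, and count each arithmetic operation over $\KK$ as one step.
Given $A$ and $c \in \ZZ^m$, one can compute $\deg \Det A[c]$ in time polynomial in $n$, $m$ and $\log C$,
where $C := \max_k |c_k|$.
\end{Thm}

The original proof applies cost scaling to a descent algorithm for a dual problem,
whose variables are matrices over $\KK(t)$. It has to overcome two obstacles.
The first is to bound the number of descent steps in a scaling phase.
This number is identified, through L-convexity, with a distance in a Euclidean building,
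and the distance is bounded by $n^2m$ through a sensitivity theorem based on N-convexity.
The second is that the matrices may acquire too many terms in $t$.
They are therefore truncated, and the effect of truncation is traced through all phases.

We give a proof in which neither obstacle arises.
\begin{itemize}
\item We measure progress by the objective value, and not by the distance to an optimal solution.
A phase starts within $n$ of the optimal value, and each step gains at least one.
So a phase has at most $n$ steps.
\item We write the certificate for nc-rank in echelon form.
A step then consists of a change of bases over $\KK$ and a unit change of integer potentials.
So $t$ never appears in the computation.
\end{itemize}
Besides the basic rules for $\Det$, we use only the solution of the unweighted problem
(Theorems~\ref{thm:FR} and~\ref{thm:IQS}), on which the original proof also rests.
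Some such input is needed, since for $c = 0$ Theorem~\ref{thm:main} decides whether $\ncrank A = n$.
The number of nc-rank computations drops from $O(n^2 m \log C)$ to $O(n \log C)$.

Hirai and Ikeda also made their algorithm strongly polynomial.
They combined the rounding method of Frank and Tardos~\cite{FrankTardos87}
with an integral polytope built from blow-ups of $A$.
In our setting, a short argument about negative cycles replaces the polytope.

\paragraph{Related work.}
The closest work is that of Hirai, Iwamasa, Oki and Soma~\cite{HIOS23},
which contains a second proof of Theorem~\ref{thm:main}.
They discovered that constant matrices and integer potentials suffice as dual solutions for $A[c]$,
and developed a Hungarian-type algorithm on this basis.
We take this form of dual solution from them.
Lemma~\ref{lem:descent} is a unit-step version of their update, with a direct proof.
Their iteration bound relies on choosing the {\em dominant} nc-rank certificate and on taking long steps;
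we need neither rule, nor the analysis of these rules.
Their algorithm does more than ours: it is strongly polynomial without rounding,
and it treats minors of all sizes.

The descent step itself is that of Hirai's {\bf Deg-Det} algorithm~\cite{Hirai19}.
It goes back to Murota's combinatorial relaxation~\cite{Murota95},
which also performs elimination in the order of the potentials,
and, for bipartite graphs, to Egerv\'ary~\cite{Egervary31}.
The use of cost scaling for $\deg \Det$ is due to \cite{HiraiIkeda22}.
For the assignment problem, the $O(n)$ bound on the gap at the start of a phase is classical;
see Gabow~\cite{Gabow85}.
Our contribution is to notice that this bound holds for $\deg \Det$ by weak duality,
and that it replaces the iteration analyses of both \cite{HiraiIkeda22} and \cite{HIOS23}
in the proof of Theorem~\ref{thm:main}.
Recently, Hodges and Yin~\cite{HodgesYin} solved a related valuation problem
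for two mutually commuting lists of variables.
They also read the exponents bit by bit, and work with explicit matrix substitutions
and truncated Laurent expansions.

\paragraph{Organization.}
Section~\ref{sec:preliminaries} collects the facts that we need on nc-rank and $\deg \Det$.
Section~\ref{sec:algorithm} proves Theorem~\ref{thm:main}.
Section~\ref{sec:implications}, which is not used in that proof,
derives the duality formulas and strong polynomiality.

\section{Preliminaries}\label{sec:preliminaries}

We write $[n] := \{1,\ldots,n\}$ and $e_i$ for the $i$-th unit vector.
For $I \subseteq [n]$ put $\one_I := \sum_{i \in I} e_i$, and let $\one$ be an all-one vector.
Inequalities between vectors are componentwise.
For $p \in \ZZ^n$, the diagonal matrix with entries $t^{p_1},\ldots,t^{p_n}$ is denoted by $(t^p)$.
In time bounds, $\log C$ stands for $\log \max(C,2)$.

\subsection{Nc-rank}

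\begin{Thm}[\cite{FortinReutenauer04}]\label{thm:FR}
The nc-rank of a matrix $A$ as in {\rm (\ref{eqn:A})} is the optimal value of
\begin{eqnarray*}
\mbox{\rm (R)} \quad {\rm Min.} && 2n - \dim U - \dim V \\
{\rm s.t.} && u^{\top} A_k v = 0 \quad (u \in U,\ v \in V,\ k \in [m]), \\
&& \mbox{$U,V$ are vector subspaces of $\KK^n$.}
\end{eqnarray*}
\end{Thm}

\begin{Thm}[{\cite[Theorem 1.5 and Corollary 1.7]{IQS18}}]\label{thm:IQS}
Over any field $\KK$, bases of an optimal pair $U,V$ for {\rm (R)} can be found deterministically
in a number $\gamma(n,m)$ of steps that is polynomial in $n$ and $m$.
\end{Thm}
The algorithm of \cite{IQS18} returns a subspace $V$ that maximizes $\dim V - \dim \sum_k A_k V$,
and $U$ is then the annihilator of $\sum_k A_k V$.

\subsection{The degree of the Dieudonn\'e determinant}

Let $\FF(t)$ be the skew field of rational functions over $\FF$ in the central variable $t$.
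The degree in $t$ satisfies $\deg ab = \deg a + \deg b$ and $\deg (a+b) \leq \max(\deg a, \deg b)$,
where $\deg 0 = -\infty$.
An element of degree at most $0$ is called {\em proper}, and so is a matrix of such elements.
A proper element $a$ has a unique {\em constant term} $a^{(0)} \in \FF$ with $\deg (a - a^{(0)}) < 0$,
and $a \mapsto a^{(0)}$ is a ring homomorphism.
We apply it to matrices entrywise.

The Dieudonn\'e determinant of a nonsingular matrix $M$ over $\FF(t)$
is a nonzero element of $\FF(t)$, defined modulo commutators; see \cite{Dieudonne43} and \cite[Section 9.2]{Cohn03}.
Commutators have degree $0$, so $\deg \Det M$ is a well-defined integer.
For singular $M$ it is $-\infty$. We use the following basic rules:
\begin{itemize}
\item $\deg \Det MM' = \deg \Det M + \deg \Det M'$.
\item If $M$ is triangular, then $\deg \Det M = \sum_i \deg M_{ii}$.
\item If $M$ is a matrix over $\KK(t)$, then $\deg \Det M = \deg \det M$.
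\end{itemize}
In particular,
\begin{equation}\label{eqn:invariance}
\deg \Det\, (SAT)[c] = \deg \Det A[c] \qquad (S,T \in GL_n(\KK),\ c \in \ZZ^m).
\end{equation}
The next fact is standard (see \cite[Lemma 2.10]{Hirai19}), and we include its proof.

\begin{Lem}\label{lem:proper}
A proper square matrix $M$ satisfies $\deg \Det M \leq 0$.
Equality holds if $M^{(0)}$ is nonsingular over $\FF$.
\end{Lem}
\begin{proof}
Make $M$ upper triangular by Gaussian elimination with row exchanges,
choosing in each column a pivot of largest degree among the remaining rows.
Every multiplier $M_{ij}M_{jj}^{-1}$ is then proper.
Hence $M$ stays proper, and $M^{(0)}$ undergoes elementary row operations over $\FF$.
Neither $\deg \Det M$ nor the rank of $M^{(0)}$ changes.
At the end, $\deg \Det M = \sum_i \deg M_{ii} \leq 0$.
If the triangular matrix $M^{(0)}$ is nonsingular, then every $M_{ii}$ has degree $0$.
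\end{proof}

\section{Algorithm}\label{sec:algorithm}

To prove Theorem~\ref{thm:main}, we may make two assumptions:
\begin{itemize}
\item $\ncrank A = n$.
\item $c \geq 0$.
\end{itemize}
The first is tested by solving (R) once.
If it fails, extend bases of the optimal $U,V$ to bases of $\KK^n$.
This gives $S,T \in GL_n(\KK)$ such that $SA[c]T$ has an $r \times s$ zero submatrix with $r+s > n$,
and the answer is $-\infty$.
For the second, replace $c$ by $c + C\one$.
This multiplies $A[c]$ by $t^C$, so it adds $nC$ to the answer, and it at most doubles $C$.

\subsection{Covers}

A pair $(p,q) \in \ZZ^n \times \ZZ^n$ is a {\em $c$-cover} of $A$ if, for all $i,j,k$,
\[
p_i + q_j < c_k \quad \Longrightarrow \quad (A_k)_{ij} = 0 .
\]
Note that a $c$-cover is also a $b$-cover for every $b \leq c$.
The {\em value} of the cover is $\val(p,q) := \sum_i p_i + \sum_j q_j$.
Its {\em tight matrix} is $B = \sum_k B_k x_k$, where
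\[
(B_k)_{ij} :=
\begin{cases}
(A_k)_{ij} & \mbox{if } p_i + q_j = c_k, \\
0 & \mbox{otherwise.}
\end{cases}
\]
The $c$-cover is called {\em exact} if $\ncrank B = n$.

\begin{Lem}\label{lem:weak}
Every $c$-cover $(p,q)$ of $A$ satisfies $\val(p,q) \geq \deg \Det A[c]$.
Equality holds if the cover is exact.
\end{Lem}
\begin{proof}
The matrix $M := (t^{-p}) A[c] (t^{-q})$ has entries $\sum_k (A_k)_{ij} x_k t^{c_k - p_i - q_j}$.
So $M$ is proper and $M^{(0)} = B$.
Since $\deg \Det M = \deg \Det A[c] - \val(p,q)$, Lemma~\ref{lem:proper} gives both claims.
\end{proof}

A cover that is not exact can be improved after a change of bases.

\begin{Lem}\label{lem:descent}
Let $(p,q)$ be a $c$-cover of $A$ that is not exact.
Then there are $S,T \in GL_n(\KK)$ and a $c$-cover $(p',q')$ of $SAT$ with $\val(p',q') \leq \val(p,q) - 1$.
Given an optimal solution of {\rm (R)} for the tight matrix $B$,
one can compute $SAT$, $p'$ and $q'$ in $O(mn^3)$ steps.
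\end{Lem}
\begin{proof}
Permute the rows and columns so that $p_1 \leq \cdots \leq p_n$ and $q_1 \leq \cdots \leq q_n$.
Let $U,V$ be optimal in (R) for $B$.
By Gaussian elimination, find a basis $(u_i)_{i \in I}$ of $U$, indexed by a set $I \subseteq [n]$,
such that the last nonzero coordinate of $u_i$ is the $i$-th.
Find a basis $(v_j)_{j \in J}$ of $V$ of the same kind.
Since $\ncrank B < n$, we have $|I| + |J| > n$.

Put $u_i := e_i$ for $i \notin I$ and $v_j := e_j$ for $j \notin J$.
Let $S$ have rows $u_1^{\top},\ldots,u_n^{\top}$, and let $T$ have columns $v_1,\ldots,v_n$.
Both matrices are triangular and nonsingular. The entry
\[
(SA_kT)_{ij} = u_i^{\top} A_k v_j
\]
depends only on the upper left $i \times j$ submatrix of $A_k$,
and each position $(i',j')$ of this submatrix has $p_{i'} + q_{j'} \leq p_i + q_j$. Therefore:
\begin{itemize}
\item[(a)] If $p_i + q_j < c_k$, then the submatrix is zero. Hence $(SA_kT)_{ij} = 0$.
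\item[(b)] If $p_i + q_j = c_k$, then the submatrix is the same in $A_k$ and $B_k$.
Hence $(SA_kT)_{ij} = u_i^{\top} B_k v_j$, which is $0$ when $(i,j) \in I \times J$.
\end{itemize}
Now set
\[
p' := p - \one_I, \qquad q' := q + \one_{[n] \setminus J}.
\]
The sum $p'_i + q'_j$ equals $p_i + q_j - 1$ on $I \times J$, and is at least $p_i + q_j$ elsewhere.
So (a) and (b) show that $(p',q')$ is a $c$-cover of $SAT$.
The value has decreased by $|I| + |J| - n \geq 1$.
The work consists of two eliminations and $2m$ matrix products.
\end{proof}

\subsection{Cost scaling}

Let $N := \lceil \log_2 (C+1) \rceil$.
For $\theta = 0,1,\ldots,N$, define $c^{(\theta)} \in \ZZ^m$ by $c^{(\theta)}_k := \lfloor c_k / 2^{N-\theta} \rfloor$.
Then $c^{(0)} = 0$, $c^{(N)} = c$, and
\begin{equation}\label{eqn:bits}
2c^{(\theta-1)} \leq c^{(\theta)} \leq 2c^{(\theta-1)} + \one \qquad (\theta = 1,\ldots,N).
\end{equation}

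\begin{description}
\item[Algorithm: Cover-Scaling]
\item[Input:] $A = \sum_k A_k x_k$ with $\ncrank A = n$, and $c \in \ZZ^m$ with $c \geq 0$.
\item[Output:] $\deg \Det A[c]$.
\item[0:] Set $(p,q) \leftarrow (0,0)$.
\item[1:] For $\theta = 1,\ldots,N$, perform the following {\em phase}.
\begin{description}
\item[1-1:] Set $(p,q) \leftarrow (2p + \one, 2q)$.
\item[1-2:] While the $c^{(\theta)}$-cover $(p,q)$ of $A$ is not exact,
apply Lemma~\ref{lem:descent} and set $(A,p,q) \leftarrow (SAT,p',q')$.
\end{description}
\item[2:] Output $\val(p,q)$.
\end{description}

The following statement, together with Theorem~\ref{thm:IQS}, proves Theorem~\ref{thm:main}.

\begin{Thm}\label{thm:explicit}
{\bf Cover-Scaling} makes at most $n$ updates in step 1-2 of each phase, and ends with an exact $c$-cover.
It outputs $\deg \Det A[c]$ after $O((\gamma(n,m) + mn^3)\, n \log C)$ steps.
The potentials $p_i,q_j$ have $O(\log n + \log C)$ bits throughout.
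\end{Thm}
\begin{proof}
We show by induction that, after $\theta$ phases, $(p,q)$ is an exact $c^{(\theta)}$-cover of the current $A$.
This holds for $\theta = 0$, since the tight matrix of the $0$-cover $(0,0)$ is $A$.

Let $b := c^{(\theta-1)}$, and let $(p,q)$ be the exact $b$-cover with which we enter phase $\theta$.
Then $(2p,2q)$ is a $2b$-cover with the same tight matrix. By Lemma~\ref{lem:weak},
\[
D := \deg \Det A[2b] = \val(2p,2q).
\]
By (\ref{eqn:invariance}), the updates of $A$ do not change $\deg \Det A[2b]$.
We now use the two inequalities in (\ref{eqn:bits}).
\begin{itemize}
\item The pair $(2p+\one,2q)$ is a $(2b+\one)$-cover, and hence a $c^{(\theta)}$-cover.
So step 1-2 starts from a $c^{(\theta)}$-cover of value $D + n$.
\item Every $c^{(\theta)}$-cover is a $2b$-cover.
So, by Lemma~\ref{lem:weak}, the value never falls below $D$.
\end{itemize}
Each update lowers the value by at least $1$.
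Thus step 1-2 stops after at most $n$ updates, with an exact $c^{(\theta)}$-cover.
This completes the induction.
The output is correct by Lemma~\ref{lem:weak} and (\ref{eqn:invariance}).

Solving (R) for the tight matrix both tests exactness and supplies the input of Lemma~\ref{lem:descent}.
This is done at most $(n+1)N$ times, which gives the bound on the number of steps.
Finally, if $|p_i|,|q_j| \leq h$ for all $i,j$ before a phase, then $|p_i|,|q_j| \leq 2h + n + 1$ during it.
So these numbers never exceed $(n+1)2^N$.
\end{proof}

As in Theorem~\ref{thm:main}, operations over $\KK$ have unit cost here,
and we claim no bound on the size of the entries of $A_k$ when $\KK = \QQ$.
For that case, \cite[Section 4.4]{HiraiIkeda22} reduces the problem to polynomially many instances
over small prime fields, to which {\bf Cover-Scaling} applies.

\section{Implications}\label{sec:implications}

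\subsection{Duality}

In \cite{HiraiIkeda22}, the optimal value of problem (D) below serves as the definition of $\deg \Det A[c]$.
Our lemmas show directly that the two definitions agree.
The formula is due to Hirai~\cite{Hirai19}, and the special form of $P,Q$ to \cite{HIOS23}.

\begin{Cor}[\cite{Hirai19,HIOS23}]
For any $A$ and $c \in \ZZ^m$, the infimum in the following problem is $\deg \Det A[c]$:
\begin{eqnarray*}
\mbox{\rm (D)} \quad {\rm Min.} && - \deg \det P - \deg \det Q \\
{\rm s.t.} && \deg (PA_kQ)_{ij} + c_k \leq 0 \quad (i,j \in [n],\ k \in [m]), \\
&& P,Q \in GL_n(\KK(t)).
\end{eqnarray*}
It suffices to consider $P = (t^{-p})S$ and $Q = T(t^{-q})$ with $S,T \in GL_n(\KK)$ and $p,q \in \ZZ^n$.
\end{Cor}
\begin{proof}
If $(P,Q)$ is feasible, then $PA[c]Q$ is proper,
so the objective value is at least $\deg \Det A[c]$ by Lemma~\ref{lem:proper}.
Conversely, a $c$-cover $(p,q)$ of $SAT$ gives the feasible solution $((t^{-p})S, T(t^{-q}))$,
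with objective value $\val(p,q)$.
Start from the $c$-cover $(C\one,0)$ of $A$, and apply Lemma~\ref{lem:descent} repeatedly.
Either we reach an exact cover, whose value is $\deg \Det A[c]$, or the values tend to $-\infty$.
\end{proof}

\subsection{Strong polynomiality}

To remove the dependence on $C$, we round the costs first, as in \cite{HiraiIkeda22}.

\begin{Thm}[\cite{FrankTardos87}]\label{thm:FT}
Given $c \in \ZZ^m$ and a positive integer $L$, one can find $\bar c \in \ZZ^m$
with $\|\bar c\|_\infty \leq 2^{4m^3} L^{m(m+2)}$ such that $\bar c^{\top} z$ and $c^{\top} z$
have the same sign for every $z \in \ZZ^m$ with $\|z\|_1 < L$.
The number of arithmetic operations is polynomial in $m$ and $\log L$,
and all numbers have size polynomial in the input size.
\end{Thm}

\begin{Thm}[\cite{HiraiIkeda22}]
$\deg \Det A[c]$ can be computed by a number of operations that is polynomial in $n$ and $m$ alone.
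The operations are on elements of $\KK$ and on numbers of polynomial size.
\end{Thm}
\begin{proof}
Make the two assumptions of Section~\ref{sec:algorithm}, and apply Theorem~\ref{thm:FT} with $L = 2n+1$.
Then $\bar c \geq 0$, and its entries have $O(m^3 + m^2 \log n)$ bits.
Run {\bf Cover-Scaling} for $\bar c$.
Let $A$ now denote the final matrix, $(\bar p,\bar q)$ its exact $\bar c$-cover, and $B$ the tight matrix.
Call a triple $(i,j,k)$ with $(A_k)_{ij} \neq 0$ {\em tight} if $\bar p_i + \bar q_j = \bar c_k$,
and {\em slack} otherwise.
Being nonsingular, $B$ has no $r \times s$ zero submatrix with $r+s > n$.
By K\H{o}nig's theorem, a bipartite matching algorithm finds tight triples $(i,\sigma(i),k_i)$, $i \in [n]$,
where $\sigma$ is a permutation. We output $\sum_i c_{k_i}$.

To see that this is correct, consider a digraph whose nodes are the rows and columns.
Each tight or slack triple $(i,j,k)$ gives a forward arc from row $i$ to column $j$ of length $-\bar c_k$.
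Each tight triple also gives the reverse arc, of length $\bar c_k$.
The length of a simple directed cycle is the sum of $\bar p_i + \bar q_j - \bar c_k$ over its forward arcs.
So it is positive if the cycle uses a slack triple, and zero otherwise.
This length has the form $\bar c^{\top} z$ with $\|z\|_1 \leq 2n$,
and so the same statement holds with $c$ in place of $\bar c$.

Now define the lengths by $nc$, and shorten the arc of each slack triple by $1$.
A simple cycle has at most $n$ forward arcs, so no cycle is negative.
Hence there is an integer function $\pi$ on the nodes such that, for each arc,
$\pi(\mbox{head}) - \pi(\mbox{tail})$ is at most the length.
Put $p_i := \pi(\mbox{row } i)$ and $q_j := -\pi(\mbox{column } j)$.
Then $p_i + q_j = nc_k$ for tight triples, and $p_i + q_j > nc_k$ for slack triples.
Thus $(p,q)$ is an $nc$-cover with tight matrix $B$, and Lemma~\ref{lem:weak} gives
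\[
\deg \Det A[nc] = \val(p,q) = n \sum_{i=1}^n c_{k_i}.
\]
On the other hand, some $SAT$ has an exact $c$-cover by Theorem~\ref{thm:explicit}.
Multiplying it by $n$ gives an exact $nc$-cover, so $\deg \Det A[nc] = n \deg \Det A[c]$.
\end{proof}

\end{document}
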